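\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{cite}

\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\overline{M}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Characterization of When a Lipschitz Lower Confidence Bound Overestimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Plausible Lipschitz Constant Overview}
A stochastic simulation is run at random covariates $X_1,\ldots,X_k$ in a set $\X\subset\R^q$. At each $X_i$, we draw $n$ replications from $N(\mu(X_i),\sigma^2(X_i))$ and record their sample mean $\hat\mu_i$ and sample standard deviation $\hat\sigma_i$. Plausible inference \cite{eckman} judges a candidate mean function $\phi$ by its discrepancy,
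$$d^1(\phi)=\sum_{i=1}^k\frac{\sqrt n\,|\phi(X_i)-\hat\mu_i|}{\hat\sigma_i}.$$
The law of $d^1(\mu)$ depends only on $k$ and $n$. Call its $1-\alpha$ quantile $D_\alpha$. Let $\M_\lambda$ be the set of $\lambda$-Lipschitz functions on $\X$, and let $\lambda^\star$ be the Lipschitz constant of $\mu$. The plausible Lipschitz constant of Keslin, Apley and Nelson \cite{kan}, in the form studied by Keslin \cite{keslin}, is the lower confidence bound
$$\hat\lambda_\alpha=\inf\Big\{\lambda\ge0:\ \inf_{\phi\in\M_\lambda}d^1(\phi)\le D_\alpha\Big\}.$$

Lemma 3 of \cite{keslin} implies that $\PP(\hat\lambda_\alpha>\lambda)\to1$ as $k\to\infty$ for each $\lambda<\lambda^\star$. That paper suggests using $\hat\lambda_\alpha$ as a point estimate, and raising $\alpha$ when an overestimate is wanted. Overestimates are useful because the screening guarantee requires $\mu\in\M_\lambda$. However, the construction only ensures that the probability of an overestimate is \emph{at most} $\alpha$. We ask for which mean functions the bound actually overestimates.

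Fix $\lambda\ge\lambda^\star$ with $\lambda>0$; the main case is $\lambda=\lambda^\star$. Define the gain from fitting the noise,
$$G_k=d^1(\mu)-\inf_{\phi\in\M_\lambda}d^1(\phi).$$
The infimum is a non-increasing convex function of $\lambda$, hence continuous for $\lambda>0$. Therefore,
\begin{equation}\label{eq:Pk}
P_k:=\PP(\hat\lambda_\alpha>\lambda)=\PP\big(d^1(\mu)-D_\alpha>G_k\big).
\end{equation}
Since $d^1(\mu)-D_\alpha$ has order $\sqrt k$, we must compare $G_k$ with $\sqrt k$, without losing a logarithm.

The comparison turns out to depend on the segments along which $\mu$ has slope exactly $\lambda$, known in optimal transport as transport rays. Define
$$\ell_\pm(x)=\max\{|y-x|:\ y\in\X,\ \mu(y)-\mu(x)=\pm\lambda|y-x|\},\qquad \ell=\min(\ell_+,\ell_-).$$
These functions are upper semicontinuous, and $\ell(x)$ is the distance from $x$ to the nearer end of its ray. For $q\ge3$, set
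$$\beta=\frac{3q-5}{3q-1},\qquad p=\frac{2(q+1)}{3q-1},\qquad J=\int_\X\ell(x)^{-p}\,dx\in(0,\infty].$$
We show that $G_k$ has order $Jk^\beta$. When $q=3$, this is $\sqrt k\int_\X dx/\ell$.

The closest earlier work is that of Wang \cite{wang} on Lipschitz least squares on a cube, which uses the analogous gain for squared loss. Wang finds the worst-case risk, which has order $\sqrt{\log k/k}$ when $q=2$. At the mean $\lambda x_1$, Wang finds the risk in every dimension: it has order $k^{-1/2}\log k$ for $q=3$ and $k^{\beta-1}$ for $q\ge4$. Thus the exponent $\beta$, and the idea of lowering the slope to make room for noise, already appear in \cite{wang}. What we add is the functional $J$, with matching bounds at every Lipschitz mean. These show that no mean has a gain of smaller order than $k^\beta$, and they identify the means which attain that order. For $q=3$, affine means do not attain it, but other means do. Sup-norm rates for Lipschitz least squares are given by Peng \cite{peng}. The effect of $\sqrt k$ fluctuations on discrepancy rules is also known for kernel methods (see Celisse and Wahl \cite{celisse}).

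\section{Overestimation Proofs}
The previous section reduced our question to the size of $G_k$. Our aim is to prove the following two theorems, under the assumptions listed after them. All limits are taken as $k\to\infty$.

\begin{theorem}\label{thm:gain}
Size of the Gain: Let $q\ge3$. There are constants $0<c<C<\infty$, not depending on $\mu$, such that if $J<\infty$,
$$\PP\big(cJk^\beta\le G_k\le CJk^\beta\big)\to1.$$
If $J=\infty$, then $G_k/k^\beta\to\infty$ in probability.
\end{theorem}

\begin{theorem}\label{thm:main}
Probability of Overestimation: Let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] If $q=1$, then $P_k\to\alpha$.
\item[(b)] Let $q=2$. If $|\nabla\mu|<\lambda$ on a set of positive area, then $P_k\to0$. Suppose instead that $|\nabla\mu|=\lambda$ almost everywhere, and that $V=1_\X\nabla\mu$ satisfies, for some $s>0$,
\begin{equation}\label{eq:reg}
\int_{\R^2}|V(x+z)-V(x)|\,dx=O(|z|^s)\qquad\text{as }z\to0.
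\end{equation}
Then $P_k\to\alpha$.
\item[(c)] Let $q=3$. If $\int_\X dx/\ell=\infty$, then $P_k\to0$. Otherwise,
$$0<\liminf P_k\le\limsup P_k<\alpha.$$
The first case holds for every $\mu\in C^1(\X)$. The second holds for some $\mu$ whenever $\X$ is a polytope.
\item[(d)] If $q\ge4$, then $\sup_{\mu\in\M_\lambda}P_k\to0$. This remains true if $\alpha=\alpha_k\to1$, provided that
$$\log\frac1{1-\alpha_k}=o\big(k^{(3q-9)/(3q-1)}\big).$$
\end{enumerate}
\end{theorem}

Thus, for $q\ge4$, no fixed $\alpha$ makes $\hat\lambda_\alpha$ overestimate with non-vanishing probability at any non-constant mean. The theorem also settles consistency. If $\lambda>\lambda^\star$, then $\ell\equiv0$ and $|\nabla\mu|<\lambda$. Combined with Lemma 3 of \cite{keslin}, this shows that $\hat\lambda_\alpha\to\lambda^\star$ in probability if and only if $q\ge2$. For $q=1$, the bound exceeds any fixed $\lambda>\lambda^\star$, however large, with limiting probability $\alpha$. Condition \eqref{eq:reg} holds if $\nabla\mu$ is H\"older continuous or has bounded variation, and we show at the end that it cannot simply be dropped. In the second case of (c), we do not prove that $P_k$ converges.

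The proof has eight lemmas. The first replaces the discrepancy by sums with random signs, and the second treats $q\le2$. Lemmas \ref{lem:room} and \ref{lem:lower} bound the gain from below by moving one design point at a time. Lemmas \ref{lem:entropy}--\ref{lem:upper} bound it from above by covering $\X$ with tubes around rays. Lemma \ref{lem:examples} supplies the examples in (c).

Our assumptions are as follows:

1. Distribution: Given the design, the replications are independent and normal.

2. Variances: $\sigma$ is measurable and bounded away from $0$ and $\infty$.

3. Replication Count: $n\ge4$ is fixed.

4. Covariate Space: $\X$ is compact and convex, has non-empty interior, and carries the Euclidean distance.

5. Design: The $X_i$ are i.i.d.\ from a law $\Pi$ whose density on $\X$ is bounded away from $0$ and $\infty$.

\medskip
We rescale the outputs so that $\lambda=1$. The constants $c,C$ may change from line to line. They depend only on the quantities in Assumptions 2--5, except in Lemmas \ref{lem:low} and \ref{lem:examples}, where they may also depend on $\mu$. We write $|A|$ for the volume of a set and $\|\cdot\|_2$ for the norm of $L^2(\X,dx)$. When needed, Lipschitz functions are extended to $\R^q$ with the same constant. By convexity, a ball of radius $r\le C$ centered in $\X$ meets $\X$ in volume at least $cr^q$.

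Put $\omega_i=\sqrt n/\sigma(X_i)$, $Z_i=\omega_i(\hat\mu_i-\mu(X_i))$, $S_i=\hat\sigma_i/\sigma(X_i)$ and $\xi_i=\operatorname{sign}Z_i$. The variables $X_i,\xi_i,|Z_i|,S_i$ are independent, and $Z_i$ is standard normal. Since $n\ge4$, we have $\PP(1/S_i>t)\le Ct^{-3}$. Let $\HH=\{h:\mu+h\in\M_1\}$. Then
$$G_k=\sup_{h\in\HH}\Delta(h),\qquad \Delta(h)=\sum_{i=1}^k\frac{|Z_i|-|Z_i-\omega_ih(X_i)|}{S_i}.$$
Finally, define
$$\nu(h)=\sum_{i=1}^k\frac{\xi_ih(X_i)}{S_i},\qquad R_k(\delta)=\E\sup_{h\in\HH,\ \|h\|_2\le\delta}|\nu(h)|.$$

\begin{lemma}\label{lem:signs}
Reduction to Random Signs: Let $\delta_k\to0$.
\begin{enumerate}
\item[(a)] Uniformly in $\mu$,
\begin{equation}\label{eq:offset}
G_k\ge c\,\E\sup_{h\in\HH,\ \|h\|_\infty\le\delta_k}\ \sum_{i=1}^k\big(\xi_i\omega_ih(X_i)-\omega_i^2h(X_i)^2\big)-o_P(\sqrt k).
\end{equation}
\item[(b)] There is a constant $C_0$ with the following property. If $\liminf\sqrt k\,\delta_k^2>0$ and $C_0R_k(\delta_k)\le k\delta_k^2$ for all large $k$, then $G_k\le CR_k(\delta_k)+o_P(\sqrt k)$.
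\end{enumerate}
\end{lemma}
\begin{proof}
We use the Efron--Stein inequality, symmetrization and the contraction principle (see, e.g., \cite{blm}). If $\|h\|_\infty\le\delta$, the $i$th summand of $\Delta(h)$ is at most $C\delta/S_i$ in absolute value. By Efron--Stein, the supremum of $\Delta$, or of $\Delta-\E\Delta$, over any fixed set of such $h$ has variance at most $Ck\delta^2$.

(a) We have $|Z_i-\omega_ih(X_i)|=\big||Z_i|-\xi_i\omega_ih(X_i)\big|$. For every real $u$,
$$\E\big(|Z_i|-\big||Z_i|-u\big|\big)=u-2\E(u-|Z_i|)_+\ge u-u^2.$$
Condition on all the $X_i$ and $\xi_i$ and apply Jensen's inequality. This shows that the mean of $\sup\{\Delta(h):h\in\HH,\|h\|_\infty\le\delta_k\}$ is at least $\E(1/S_1)$ times the expectation in \eqref{eq:offset}. The variance bound completes the argument.

(b) Every $h\in\HH$ is $2$-Lipschitz, so $\|h\|_\infty\le C\|h\|_2^{2/(q+2)}$ when $\|h\|_2\le1$. Let
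$$W=\sup_{h\in\HH,\ \|h\|_2\le\delta_k}\big(\Delta(h)-\E\Delta(h)\big).$$
Then $\operatorname{Var}W=o(k)$. By symmetrization and contraction, $\E W\le C_1R_k(\delta_k)$. The function $u\mapsto\E|Z_1-u|$ is even and has a continuous positive second derivative. Hence $\E\Delta(h)\le-c_1k\|h\|_2^2$ when $\|h\|_\infty\le1$.

Take $C_0=2C_1/c_1$. With probability tending to one, $W<c_1k\delta_k^2$. On that event, $\Delta(h)<0$ for all $h\in\HH$ with $\|h\|_2=\delta_k$. Because $\HH$ is convex, $\Delta$ is concave and $\Delta(0)=0$, the same holds when $\|h\|_2>\delta_k$. Therefore $G_k\le W$ on that event.
\end{proof}

\begin{lemma}\label{lem:low}
Dimensions One and Two: If $q=1$, or if $q=2$, $|\nabla\mu|=1$ almost everywhere and \eqref{eq:reg} holds, then $G_k=o_P(\sqrt k)$. If $q=2$ and $|\nabla\mu|<1$ on a set of positive area, then $G_k/\sqrt k\to\infty$ in probability.
\end{lemma}
\begin{proof}
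For the first claim, by Lemma \ref{lem:signs}(b), it suffices to show that $R_k(\delta)=o(\sqrt k)$ for $\delta=k^{-1/4}$. Let $\Lambda_k=\sup\{\|\nabla h\|_2:h\in\HH,\|h\|_2\le\delta\}$.

For the next estimate only, identify $\X$ with $[0,1]^q$ by a bi-Lipschitz map. Let $h_j$ be obtained by averaging $h$ over the dyadic cubes $Q$ of side $2^{-j}$. Then $\|h-h_j\|_\infty\le C2^{-j}$ and, by Poincar\'e's inequality, $\|h-h_j\|_2\le C2^{-j}\|\nabla h\|_2$. If $f$ is constant on these cubes,
$$|\nu(f)|\le C2^{jq/2}\|f\|_2\Big(\sum_Q\nu(1_Q)^2\Big)^{1/2},\qquad \E\sum_Q\nu(1_Q)^2\le Ck.$$
Telescoping from level $j_0$ to level $\lfloor\log_2k\rfloor$ gives
$$R_k(\delta)\le C\sqrt k\Big(2^{j_0q/2}\delta+\Lambda_k\sum_{j_0<j\le\log_2k}2^{j(q/2-1)}\Big)+C.$$
For $q=1$, use $\Lambda_k\le C$ and $2^{j_0}\asymp k^{1/4}$ to get $R_k(\delta)\le Ck^{3/8}$.

For $q=2$, take $j_0=0$. We need $\Lambda_k=o(1/\log k)$. Since $|V|=1$ and $|V+\nabla h|\le1$, we have $|\nabla h|^2\le-2V\cdot\nabla h$ on $\X$. Set $V$ to zero within distance $2r$ of $\partial\X$, mollify at radius $r$, and call the result $V_r$. By \eqref{eq:reg}, $\|V-V_r\|_2^2\le C(r^s+r)$. Also $|\operatorname{div}V_r|\le C/r$. Integrating by parts,
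$$\|\nabla h\|_2^2\le2\|V-V_r\|_2\|\nabla h\|_2+C\delta/r.$$
With $r=k^{-1/8}$, we see that $\Lambda_k$ decays as a power of $k$.

For the second claim, let $r=k^{-1/4}$ and let $\psi$ be the mollification of $\mu$ at radius $r$. Then $\|\psi-\mu\|_\infty\le r$, $|\nabla\psi|\le1$, the field $\nabla\psi$ is $C/r$-Lipschitz, and $\nabla\psi\to\nabla\mu$ almost everywhere. Hence there are $\epsilon,\theta>0$ such that, for large $k$, the set $\X$ contains at least $cr^{-2}$ grid squares $Q$ of side $\theta r$ on which $|\nabla\psi|\le1-\epsilon$. If each $f_Q$ is $1$-Lipschitz and vanishes outside $Q$, then
$$h=\psi-\mu+\epsilon\sum_Qf_Q\in\HH,\qquad\|h\|_\infty\le Cr.$$

Ajtai, Koml\'os and Tusn\'ady \cite{akt} proved that the shortest matching between two independent uniform samples of size $m$ in the unit square has expected length at least $c\sqrt{m\log m}$. By Kantorovich duality and symmetrization, for i.i.d.\ uniform $U_i$,
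$$\E\sup_f\sum_{i=1}^m\xi_if(U_i)\ge c\sqrt{m\log m},$$
where $f$ ranges over the $1$-Lipschitz functions vanishing at the center. Apply this, after scaling, on the concentric square $Q'$ with half the side of $Q$. A fixed multiple of any such $f$ extends to an admissible $f_Q$.

Because the design density is bounded below, we can mark a binomial number of the $X_i$, with mean of order $kr^2=\sqrt k$, so that the marked points are uniform on $Q'$. By contraction, the expected supremum does not increase when we drop the other points and replace each $\omega_i$ by its lower bound. Therefore,
$$\E\sup_{f_Q}\sum_{i=1}^k\xi_i\omega_if_Q(X_i)\ge cr\big(\sqrt k\log k\big)^{1/2}=c\sqrt{\log k}.$$
In the linear part of \eqref{eq:offset}, the term $\psi-\mu$ has mean zero. The quadratic part is at most $Ckr^2$. So the expectation in \eqref{eq:offset} is at least $c\sqrt{k\log k}-C\sqrt k$.
\end{proof}

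From now on, $q\ge3$. The next lemma shows that a function with a little spare slope has few obstacles to being raised at $x$, or few obstacles to being lowered at $x$. It needs no smoothness.

\begin{lemma}\label{lem:room}
Room to Move: For $\psi\in\M_1$, $x\in\X$ and $a>0$, define
$$O^\pm(x,a)=\{y\in\X:\ \pm(\psi(x)-\psi(y))\ge|x-y|-2a\}.$$
Suppose $\psi$ is $(1-\epsilon)$-Lipschitz on the part of $\X$ within distance $r>2a/\epsilon$ of $x$. Then
$$\min\big(|O^+(x,a)|,|O^-(x,a)|\big)\le Ca^q\epsilon^{-(q+1)/2}.$$
\end{lemma}
\begin{proof}
Following the segment from $x$ to $y$ gives $|\psi(x)-\psi(y)|\le|x-y|-\epsilon\min(|x-y|,r)$. Hence a point $z$ of $O^+\cup O^-$ farthest from $x$ has $R:=|x-z|\le2a/\epsilon$. By symmetry, suppose $z\in O^+$, and put $e=(x-z)/R$. For $y=x+u\in O^-$,
$$|u|+R-4a\le\psi(y)-\psi(z)\le|u+Re|.$$
Since $|u|\le R$,
$$2R(|u|-u\cdot e)=(|u|+R)^2-|u+Re|^2\le16aR.$$
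Therefore $|u|^2-(u\cdot e)^2\le16aR$. So $O^-$ lies in a cylinder of length $2R$ and radius $4\sqrt{aR}$, whose volume is $Ca^{(q-1)/2}R^{(q+1)/2}$.
\end{proof}

Write $\tau_k=k^{-2/(3q-1)}$, so that $k\tau_k^2=k^\beta$.

\begin{lemma}\label{lem:lower}
A Lower Bound on the Gain: There is $c>0$ such that, for every $\eta>0$,
$$G_k\ge ck^\beta\int_\X(\ell+\eta)^{-p}\,dx-o_P(\sqrt k).$$
Moreover, $G_k\ge ck^\beta-o_P(\sqrt k)$ uniformly over $\mu\in\M_1$.
\end{lemma}
\begin{proof}
Take a deterministic $\psi\in\M_1$ and a measurable function $a\ge0$. Suppose that, wherever $a(x)>0$, there is a sign $\zeta(x)$ with $\Pi(O^{\zeta(x)}(x,a(x)))\le1/k$. Choose $+$ when both signs work. Call $i$ \emph{free} if $a(X_i)>0$, $\xi_i=\zeta(X_i)$, and no other design point lies in $O^{\zeta(X_i)}(X_i,a(X_i))$. Given $X_i$ with $a(X_i)>0$, this has probability at least $\frac12(1-1/k)^{k-1}\ge c$.

Put $u_i=\xi_ia(X_i)$ for free $i$, and $u_i=0$ otherwise. We claim that, for $i\ne j$,
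$$\psi(X_i)+u_i-\psi(X_j)-u_j\le|X_i-X_j|.$$
This is clear if $u_i\le u_j$. Otherwise, $0<u_i-u_j\le2\max(u_i,-u_j)$. If the maximum is $u_i$, the claim follows from $X_j\notin O^+(X_i,u_i)$. If it is $-u_j$, the claim follows from $X_i\notin O^-(X_j,-u_j)$.

So the values $\psi(X_i)+u_i$ extend to a function in $\M_1$. For any $\delta_k\ge\|\psi-\mu\|_\infty+\sup a$, truncating the extension between $\mu-\delta_k$ and $\mu+\delta_k$ keeps it in $\M_1$ and does not change these values. Hence the expectation in \eqref{eq:offset} is at least
\begin{equation}\label{eq:move}
ck\int_\X a\,dx-Ck\int_\X\big(a^2+(\psi-\mu)^2\big)\,dx.
\end{equation}

We now choose $\psi$ and $a$. For a small constant $\theta>0$, let
$$F(u)=u+\theta\tau_k(u+\eta)^{-p/2},\qquad\psi(x)=\min_{y\in\X}\{\mu(y)+F(|x-y|)\}.$$
For large $k$, we have $0\le F'\le1$, so $\psi\in\M_1$. Taking the point $y$ which attains $\ell_-(x)$ gives
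$$0\le\psi(x)-\mu(x)\le\theta\tau_k(\ell_-(x)+\eta)^{-p/2}.$$

Fix $x$. A minimizer $y$ for $\psi(x')$ satisfies $\mu(y)+|x'-y|\le\mu(x')+F(0)$. As $x'\to x$ and $k\to\infty$, each limit point $y$ of such minimizers satisfies $\mu(y)+|x-y|=\mu(x)$, and so $|x-y|\le\ell_-(x)$. By compactness, there is $r\in(0,\eta/4]$ such that, for large $k$ and $|x'-x|\le r$, all minimizers have $|x'-y|\le\ell_-(x)+\eta/2$. If also $|x''-x|\le r$, then
$$\psi(x'')-\psi(x')\le F(|x''-y|)-F(|x'-y|)\le(1-\epsilon(x))|x''-x'|,$$
where
$$\epsilon(x)=\frac p2\,\theta\tau_k\,(\ell_-(x)+2\eta)^{-p/2-1}.$$
For a small constant $c_2$, set
$$a_0(x)=c_2k^{-1/q}\epsilon(x)^{(q+1)/(2q)}\asymp\theta^{(q+1)/(2q)}\tau_k^2(\ell_-(x)+\eta)^{-p}.$$
Let $a(x)=a_0(x)$ if one of $O^\pm(x,a_0(x))$ has $\Pi$-measure at most $1/k$, and $a(x)=0$ otherwise. Since $a_0(x)/\epsilon(x)\to0$, Lemma \ref{lem:room} shows that, for each $x$, $a(x)=a_0(x)$ for all large $k$. By Fatou's lemma, \eqref{eq:move} is at least
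$$k^\beta\big(c\theta^{(q+1)/(2q)}-C\theta^2-o(1)\big)\int_\X(\ell_-+\eta)^{-p}\,dx.$$
Fix $\theta$, independently of $\eta$ and $\mu$, so that $c\theta^{(q+1)/(2q)}>C\theta^2$. Replacing $\mu$ by $-\mu$ exchanges $\ell_-$ and $\ell_+$ and preserves the law of $G_k$. Because $(\ell+\eta)^{-p}\le(\ell_-+\eta)^{-p}+(\ell_++\eta)^{-p}$, the first claim follows.

For the uniform claim, fix $x_0\in\X$ and use $\psi=(1-\epsilon)\mu+\epsilon\mu(x_0)$ with $\epsilon=\theta\tau_k$. Lemma \ref{lem:room} now applies at every $x$, with the constant $a=c_2k^{-1/q}\epsilon^{(q+1)/(2q)}$. For small $\theta$, \eqref{eq:move} is then at least $ck^\beta$ for all $\mu$, with $\delta_k=C\tau_k$.
\end{proof}

We turn to the upper bound. Near a ray, after subtracting a linear function and rescaling, the candidate means belong to the following class. Let $\GG$ be the set of continuous $g:[0,1]\times[0,1]^{q-1}\to[-1,1]$ such that
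\begin{equation}\label{eq:HJ}
g(t',y')\le g(t,y)+\frac{|y'-y|^2}{t'-t}\qquad\text{whenever }t<t'.
\end{equation}
These functions can fall arbitrarily steeply in $t$. Nevertheless, they obey the entropy bound of a Lipschitz class, with no logarithmic factor.

\begin{lemma}\label{lem:entropy}
An Entropy Bound:
\begin{enumerate}
\item[(a)] For $0<\eta\le1$, the class $\GG$ is covered by $\exp(C\eta^{-q})$ brackets of $L^2([0,1]^q)$-width at most $\eta$.
\item[(b)] Let $B\subset\R^q$ be a box with $\Pi(B)\ge c|B|$ and $m=k|B|\ge c$. Transfer $\GG$ to $B$ by an affine map. Then, for every measurable $A\subset B$,
$$\E\sup_{g\in\GG}\nu(g1_A)^2\le Cm^{2-2/q}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Extend $g$ by $1$ for $t<0$ and by $-1$ for $t>1$. This preserves \eqref{eq:HJ}, and $g$ is non-increasing in $t$. We record $g$ on grids of several aspect ratios at once. For $K=1,2,4,\ldots$, put
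$$b=\eta K^{1/2-1/(4q)},\qquad s=b/K,\qquad r=b/\sqrt K,$$
so that $r^2/s=b$. Use only those $K$ for which $b\le1$. Let $Y_K$ be an $r$-net of $[0,1]^{q-1}$ with at most $Cr^{1-q}$ points. Record $\lfloor g(is,y)/b\rfloor$ for all $i\in\mathbb Z$ and $y\in Y_K$.

For fixed $K$ and $y$, the record is determined by a non-increasing sequence with at most $2K/b$ terms and at most $4/b$ possible values. The bound $\binom{n_1+n_2}{n_2}\le(e(1+n_1/n_2))^{n_2}$ shows that there are at most $\exp(Cb^{-1}\log 2K)$ such sequences. So the logarithm of the number of complete records is at most
$$C\sum_KK^{(q-1)/2}b^{-q}\log2K=C\eta^{-q}\sum_KK^{-1/4}\log2K\le C\eta^{-q}.$$

Suppose $\tilde g$ has the same record as $g$. Given $(t,y)$ and $K$, choose $y_0\in Y_K$ within $r$ of $y$, and $is\in[t-2s,t-s]$. Using \eqref{eq:HJ} twice,
$$\tilde g(t,y)\le\tilde g(is,y_0)+b\le g(is,y_0)+2b\le g(t-3s,y)+3b.$$
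Likewise, $\tilde g(t,y)\ge g(t+3s,y)-3b$. Intersect these bounds over all $K$, and with $[-1,1]$. This gives one bracket containing every $\tilde g$ with that record.

To bound its width, let
$$g^*(t,y)=\sup_{u>0}\frac{g(t-u,y)-g(t+u,y)}{2u}.$$
For each $K$ in use, the width at $(t,y)$ is at most $6b(1+g^*/K)$. Choose the least $K\in\{1,2,4,\ldots\}$ with $K\ge g^*(t,y)$. The width is then at most $12b$, which also holds trivially if this $K$ has $b>1$. Hence the width is at most $C\eta(1+g^*)^{1/2-1/(4q)}$.

For each $y$, the function $g^*(\cdot,y)$ is bounded by the Hardy--Littlewood maximal function of a measure of mass $2$. So $|\{t:g^*(t,y)>u\}|\le C/u$, and $(1+g^*)^{1-1/(2q)}$ has integral at most $C$ over the cube. The bracket therefore has $L^2$-width at most $C\eta$. Rescaling $\eta$ proves (a).

(b) We use the following special case of van de Geer \cite[Theorem 5.11]{vdg}. Suppose a class of functions bounded by $1$ has $L^2(P)$ bracketing entropy at most $C\eta^{-q}$, where $q>2$. Then, for $N$ i.i.d.\ observations $U_i$ from $P$ and all $u\ge C'N^{1/2-1/q}$,
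$$\PP\Big(\sup_f\Big|\sum_{i=1}^N\big(f(U_i)-\E f(U_i)\big)\Big|\ge u\sqrt N\Big)\le C'e^{-u^2/C'}.$$
In particular, the supremum has second moment at most $C''N^{2-2/q}$.

Write $1/S_i=\int_0^\infty1\{1/S_i>t\}\,dt$ and $p_t=\PP(1/S_1>t)$. For fixed $t$, the number $N$ of indices with $X_i\in B$ and $1/S_i>t$ is binomial with mean at most $Cmp_t$. Given these indices, the corresponding pairs $(X_i,\xi_i)$ are i.i.d., and $X_i$ has density at most $C/|B|$. By (a), the cited bound applies to the centered functions $\xi g(x)1_A(x)$. The resulting second moment is at most
$$C\,\E N^{2-2/q}\le C\big(mp_t+(mp_t)^{2-2/q}\big)\le Cp_tm^{2-2/q}.$$
Since $\int_0^\infty\sqrt{p_t}\,dt<\infty$, Minkowski's inequality proves (b).
\end{proof}

If $\ell(x)>0$, the equality case of the triangle inequality gives a unique unit vector $v(x)$ with $\mu(x+tv(x))=\mu(x)+t$ for $|t|\le\ell(x)$. For $|t|<\ell(x)$, the point $x'=x+tv(x)$ has $\ell(x')\ge\ell(x)-|t|$ and $v(x')=v(x)$. If $\ell(x)=0$, let $v(x)$ be any unit vector. We need a form of the standard estimate on ray directions (see, e.g., Caffarelli, Feldman and McCann \cite{cfm}):
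\begin{equation}\label{eq:dir}
\ell(x)\ell(y)\,|v(x)-v(y)|^2\le|x-y|^2.
\end{equation}
To check it when $\ell(x)\ell(y)>0$, put $u=\ell(x)v(x)+\ell(y)v(y)$. Apply the Lipschitz bound between the upper end of each segment and the lower end of the other, and add. This gives
$$2(\ell(x)+\ell(y))\le|u+(x-y)|+|u-(x-y)|\le2\big(|u|^2+|x-y|^2\big)^{1/2},$$
which is \eqref{eq:dir} after squaring.

Set $\varrho=k^{-1/(2q)}$ and $\gamma=(q-1)/(3q-1)\in[\frac14,\frac13)$. For $x\in\X$, define
$$L_x=\max(\ell(x),\varrho),\qquad w_x=\varrho^{1-\gamma}L_x^\gamma,\qquad\Sigma_x(\theta)=\{x+tv(x):|t|\le\theta\ell(x)\}.$$
Note that $\varrho\le w_x\le L_x$ and $\ell(x)+w_x\asymp L_x$. Let $T_x(\theta,A)$ be the closed $Aw_x$-neighborhood of $\Sigma_x(\theta)$ in $\R^q$, and let $T_x=T_x(\frac12,1)$. For fixed $\theta\in(0,1]$ and $A\ge1$, both $T_x(\theta,A)$ and its intersection with $\X$ have volume of order $L_xw_x^{q-1}$.

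\begin{lemma}\label{lem:tubes}
A Covering by Tubes: There is a constant $C_2\ge1$ such that, for every $k$, there are finitely many points $x_j\in\X$ with the following properties.
\begin{enumerate}
\item[(i)] The sets $T_{x_j}(\frac1{10},C_2)$ cover $\X$.
\item[(ii)] No point lies in more than $C$ of the sets $T_{x_j}$.
\item[(iii)] $L_z\le20L_{x_j}$ for all $z\in T_{x_j}\cap\X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that $y\in\X$ \emph{dominates} $x$ if $L_y>16L_x$ and $|x-y|\le7w_y$. In that case $w_y\ge2w_x$. Starting from any point and repeatedly passing to a dominating point, we reach an undominated point $y$ in finitely many steps. Summing the geometric series shows that the starting point is within $14w_y$ of $y$.

We claim that if $x$ is undominated, $z\in\X$ and $L_z>20L_x$, then
\begin{equation}\label{eq:far}
\dist\big(z,\Sigma_x(\tfrac12)\big)>3w_z.
\end{equation}
Otherwise, $|z-x'|\le3w_z$ for some $x'=x+tv(x)$ with $|t|\le\ell(x)/2$. We have $\ell(z)=L_z$, and both $\ell(z)$ and $\ell(x')$ are at least $|t|$. Put $z'=z-tv(z)$. Then $L_{z'}\ge\frac{39}{40}L_z>16L_x$. By \eqref{eq:dir},
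$$|z'-x|\le|z-x'|+|t|\,|v(z)-v(x')|\le2|z-x'|\le6w_z\le7w_{z'}.$$
So $z'$ dominates $x$, a contradiction.

Next, suppose $x$ and $y$ are undominated and $T_x$ meets $T_y$. There are $x'\in\Sigma_x(\frac12)$ and $y'\in\Sigma_y(\frac12)$ with $|x'-y'|\le w_x+w_y$. If $L_y>40L_x$, then $L_{y'}\ge L_y/2>20L_x$ and $|x'-y'|\le2w_y\le3w_{y'}$, contrary to \eqref{eq:far}. By symmetry, we get the first part of
\begin{equation}\label{eq:compare}
\frac1{40}\le\frac{L_y}{L_x}\le40,\qquad|v(x)-v(y)|\le\frac{Cw_x}{L_x}.
\end{equation}
If $\ell(x),\ell(y)\ge\varrho$, the second part follows from \eqref{eq:dir} at $x'$ and $y'$. Otherwise $L_x\le40\varrho\le40w_x$, and it is trivial.

Group the undominated points into classes according to $\lfloor\log_2L_x\rfloor$. In each class, select a maximal family whose short tubes $T_x(\frac1{30},1)$ are disjoint. These families are finite by a volume count. Let the $x_j$ be the selected points. Property (iii) follows from \eqref{eq:far}.

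For (i), let $y$ be undominated. Its short tube meets the short tube of a selected $x$ in the same class. By \eqref{eq:compare}, $y$ is within $Cw_x$ of a point $x+tv(x)$ with
$$|t|\le\frac{L_x+L_y}{30}\le\frac{L_x}{10}\le\frac{\ell(x)}{10}+w_x.$$
So $T_x(\frac1{10},C_2)$ contains every point within $14w_y$ of $y$, for a suitable $C_2$.

For (ii), consider the selected tubes through a given point, and let $T_x$ be one of them. By \eqref{eq:compare}, they belong to boundedly many classes and lie in a common cylinder of volume $CL_xw_x^{q-1}$. Within each class, their short tubes are disjoint and have volume at least $cL_xw_x^{q-1}$. Hence their number is bounded.
\end{proof}

\begin{lemma}\label{lem:upper}
Local Complexity: Suppose $J<\infty$, and put $\Gamma=Jk^\beta$. Then, for all $k$ and $\delta>0$,
$$R_k(\delta)\le C\big(\delta\sqrt{k\Gamma}+\Gamma\big).$$
\end{lemma}
\begin{proof}
Let $\phi=\mu+h\in\M_1$. Fix a point $x=x_j$ from Lemma \ref{lem:tubes}, and write $L,w,T$ for $L_x,w_x,T_x$. Use orthonormal coordinates $(t,y)\in\R\times\R^{q-1}$ centered at $x$, with the $t$-axis along $v(x)$. The box
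$$B_j=\{|t|\le\ell(x)/10+C_2w,\ |y|_\infty\le C_2w\}$$
contains $T_x(\frac1{10},C_2)$. It has length of order $L$ and width of order $w$, and $\Pi(B_j)\ge c|B_j|$.

Put $g_\phi(t,y)=\phi(t,y)-\mu(x)-t$, so that $h=g_\phi-g_\mu$ on $\X$. For $t<t'$, the Lipschitz bound gives
\begin{equation}\label{eq:para}
g_\phi(t',y')-g_\phi(t,y)\le\sqrt{(t'-t)^2+|y'-y|^2}-(t'-t)\le\frac{|y'-y|^2}{2(t'-t)}.
\end{equation}
We claim that, on $B_j$,
\begin{equation}\label{eq:H}
|g_\phi|+|g_\mu|\le H_j:=C\Big(\frac1{|T\cap\X|}\int_{T\cap\X}|h|\,dx+\frac{w^2}L\Big).
\end{equation}
If $L<10C_2w$, then $B_j\cup T$ has diameter at most $Cw\le Cw^2/L$. The claim then holds because $g_\phi$ and $g_\mu$ are $2$-Lipschitz and $g_\mu(0,0)=0$.

If $L\ge10C_2w$, then $L=\ell(x)$ and $g_\mu(\pm L,0)=0$. We have $|t|\le L/5$ on $B_j$ and $|t|\le3L/5$ on $T$. So \eqref{eq:para}, applied to $\mu$, gives $|g_\mu|\le Cw^2/L$ on $B_j\cup T$. The sets $T^\pm=T\cap\X\cap\{\pm t\ge L/4\}$ have volume at least $cLw^{q-1}$. For $z\in B_j$ and $z^\pm\in T^\pm$, \eqref{eq:para} gives
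$$h(z^+)-Cw^2/L\le g_\phi(z)\le h(z^-)+Cw^2/L.$$
Averaging over $z^\pm$ proves \eqref{eq:H}.

Take the constant in \eqref{eq:H} large, and rescale $B_j$ to the unit cube. By \eqref{eq:para} and \eqref{eq:H}, both $g_\phi/H_j$ and $g_\mu/H_j$ belong to $\GG$. Partition $\X$ into measurable sets $A_j\subset B_j$, and let $\Xi_j=\sup_{g\in\GG}|\nu(g1_{A_j})|$, with $\GG$ transferred to $B_j$. Restore the index $j$ and put $m_j=kL_jw_j^{q-1}\ge\sqrt k$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
|\nu(h)|\le2\sum_jH_j\Xi_j\le2\Big(\sum_jm_jH_j^2\Big)^{1/2}\Big(\sum_j\frac{\Xi_j^2}{m_j}\Big)^{1/2}.
\end{equation}

The definition of $w_j$ says that $kw_j^{3q-1}=L_j^{q-1}$. Hence
$$m_j^{-2/q}=\big(w_j^2/L_j\big)^2=\tau_k^2L_j^{-p}.$$
By (iii) and then (ii) of Lemma \ref{lem:tubes},
$$\sum_jm_j^{1-2/q}\le Ck^\beta\sum_j|T_j\cap\X|\,L_j^{-p}\le Ck^\beta\sum_j\int_{T_j\cap\X}\ell^{-p}\,dx\le C\Gamma.$$
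Lemma \ref{lem:entropy}(b) now gives $\E\sum_j\Xi_j^2/m_j\le C\Gamma$. By Jensen's inequality and (ii),
$$\sum_jm_jH_j^2\le C\sum_j\Big(k\int_{T_j\cap\X}h^2\,dx+m_j^{1-2/q}\Big)\le C\big(k\|h\|_2^2+\Gamma\big).$$
Substituting these two bounds into \eqref{eq:CS} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
Since $\beta\ge1/2$, both lower bounds follow from Lemma \ref{lem:lower} and monotone convergence as $\eta\downarrow0$. For the upper bound, define $\delta_k\to0$ by $k\delta_k^2=A\Gamma$. Lemma \ref{lem:upper} gives $R_k(\delta_k)\le C(\sqrt A+1)\Gamma$. For a large constant $A$, Lemma \ref{lem:signs}(b) applies and gives $G_k\le C\Gamma+o_P(\sqrt k)$.
\end{proof}

An affine mean of slope $1$ has $\ell\ge\dist(\cdot,\partial\X)$. So it has $J<\infty$ when $q\ge4$, where $p<1$. When $q=3$, we obtain a finite $J$ by making almost every ray end at a focus on both sides. The arrangement of rays we use is not new. It is the focal conic texture of smectic liquid crystals, whose iterated, Apollonian filling of a pyramid was studied by Bidaux et al.\ \cite{bidaux}.

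\begin{lemma}\label{lem:examples}
Means in Dimension Three: Let $q=3$.
\begin{enumerate}
\item[(a)] If $\mu\in\M_1$ is continuously differentiable up to the boundary, then $J=\infty$.
\item[(b)] If $\X$ is a polytope, there is a mean with $\lambda^\star=1$ and $J<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose $J<\infty$. Then $\ell>0$ and $\nabla\mu=v$ almost everywhere, so $|\nabla\mu|\equiv1$. By Peano's theorem, an integral curve of $\nabla\mu$ starts from any interior point $x$. It has unit speed and $\mu$ rises along it at unit rate, so it is straight. It reaches $\partial\X$ at a point $z=x+t\nabla\mu(x)$, where $\nabla\mu(z)=\nabla\mu(x)$.

Let $y$ be an interior point near $z$ with $\ell(y)>0$. Then $y-tv(y)$ is near $x$, so its distance from $\partial\X$ is at least some fixed $r_0>0$. Also $y+\ell(y)v(y)\in\X$. Since the distance to $\partial\X$ is concave on $\X$,
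$$\dist(y,\partial\X)\ge\frac{r_0\,\ell(y)}{t+\ell(y)}\ge c\,\ell(y).$$
But $1/\dist(\cdot,\partial\X)$ is not integrable near $z$, as polar coordinates about $x$ show. This contradicts $J<\infty$.

(b) We first construct a packing. Consider a bounded open planar set whose boundary consists of finitely many segments and circular arcs. Up to a null set, it is the union of its maximal dyadic squares, and $O(2^j)$ of these have side $2^{-j}$. Their sides $s$ therefore satisfy $\sum s^\kappa<\infty$ for all $\kappa>1$. For the unit square minus its inscribed disc, $\sum s^2=1-\pi/4$, so $\sum s^\kappa<1$ for some $\kappa\in(1,2)$. Now place the inscribed disc in each square, divide the remainder into squares, and repeat. This gives disjoint open discs which cover almost all of the original set, and whose radii satisfy $\sum r^\kappa<\infty$.

Fix an interior point $o$ of $\X$. Seen from $o$, each facet is a spherical polygon inside a hemisphere. By stereographic projection, the packing above gives a packing of this polygon by spherical caps. Each cap defines a cone of revolution with apex $o$, which meets the facet in an ellipse. Let $E_j$ be these elliptical curves, over all facets, and let $K_j$ be the convex hull of $E_j$ and $o$. The $K_j$ have disjoint interiors and cover almost all of $\X$. The minor semi-axes $b_j$ of the ellipses satisfy $\sum_jb_j^\kappa<\infty$. Define the $1$-Lipschitz function
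$$\mu(x)=\inf_{e\in\bigcup_jE_j}\big(|x-e|-|o-e|\big).$$

For $x\in K_j$, the infimum can be restricted to $E_j$. Indeed, if $e$ lies on another ellipse, the segment $[x,e]$ meets the lateral surface of $K_j$ at some $z\in[o,e']$ with $e'\in E_j$. Then
$$|x-e|-|o-e|\ge|x-z|-|o-z|=|x-z|+|z-e'|-|o-e'|\ge|x-e'|-|o-e'|.$$

Fix $j$, let $a\ge b$ be the semi-axes of $E_j$, and put $a_0=\sqrt{a^2-b^2}$. The apex of a cone of revolution through an ellipse lies on the focal hyperbola of that ellipse \cite[Chapter I]{hcv}. So we can choose orthonormal coordinates in which $E_j$ is traced by $e(\theta)$ and $o=f(U)$ for some $U>0$, where
$$e(\theta)=(a\cos\theta,\ b\sin\theta,\ 0),\qquad f(u)=(a_0\cosh u,\ 0,\ b\sinh u).$$
The arc $f([0,U])$ lies in the triangle with vertices $0$, $f(0)$ and $o$, hence in $K_j$. Expanding the square shows that
$$|f(u)-e(\theta)|=a\cosh u-a_0\cos\theta.$$
Therefore $\mu(f(u))=a\cosh u-a\cosh U$ for $0\le u\le U$, while $\mu(e(\theta))\le a_0\cos\theta-a\cosh U$. It follows that $\mu$ has slope exactly $1$ on every segment $[e(\theta),f(u)]$. Thus $\lambda^\star=1$, and for $0\le t\le1$,
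$$\Psi(\theta,u,t)=(1-t)e(\theta)+tf(u)\qquad\text{satisfies}\qquad\ell(\Psi)\ge t(1-t)\,|f(u)-e(\theta)|.$$

These segments cover the interior of $K_j$. To see this, fix a height $b\sinh u_0$ with $0<u_0<U$. For $u\in[u_0,U]$, the segments ending at $f(u)$ cross this height in an ellipse. As $u$ runs from $u_0$ to $U$, the ellipse varies continuously from a point to the boundary of the cross-section of $K_j$. So it passes through every point of that cross-section.

A direct computation gives $\det(e',f',f-e)=-b^2(a\cosh u-a_0\cos\theta)$. Hence
$$|\det D\Psi|=b^2\,t(1-t)\,|f(u)-e(\theta)|\le b^2\,\ell(\Psi).$$
By the area formula, and since $b\sinh U\le\operatorname{diam}\X$,
$$\int_{K_j}\frac{dx}{\ell}\le2\pi b^2U\le2\pi b_j^2\operatorname{arsinh}\frac{\operatorname{diam}\X}{b_j}\le Cb_j^\kappa.$$
Summing over $j$ gives $J<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
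We have $d^1(\mu)=\sum_i|Z_i|/S_i$. The summands are i.i.d., with mean $m_0$ and finite variance $s_0^2>0$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. By the central limit theorem, for every real $u$,
$$\PP\big(d^1(\mu)-D_\alpha>u\sqrt k\big)\to1-\Phi(z_\alpha+u/s_0).$$
By \eqref{eq:Pk}, we get $P_k\to\alpha$ if $G_k=o_P(\sqrt k)$, and $P_k\to0$ if $G_k/\sqrt k\to\infty$ in probability. Lemma \ref{lem:low} therefore gives (a) and (b).

For $q=3$, Theorem \ref{thm:gain} gives $P_k\to0$ when $J=\infty$. When $J<\infty$, it gives
$$1-\Phi(z_\alpha+CJ)\le\liminf P_k\le\limsup P_k\le1-\Phi(z_\alpha+cJ).$$
Together with Lemma \ref{lem:examples}, this proves (c).

For (d), the summands are non-negative, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Chernoff's bound then gives $\PP(d^1(\mu)\le km_0-u)\le\exp(-cu^2/k)$ for $u\ge0$. Since $2\beta-1=(3q-9)/(3q-1)$,
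$$D_{\alpha_k}\ge km_0-C\Big(k\log\frac1{1-\alpha_k}\Big)^{1/2}=km_0-o(k^\beta).$$
Because $\beta>1/2$, the positive part of $d^1(\mu)-D_{\alpha_k}$ is $o_P(k^\beta)$, and its law does not depend on $\mu$. By Lemma \ref{lem:lower}, $\PP(G_k\ge ck^\beta)\to1$ uniformly in $\mu$. Now \eqref{eq:Pk} proves (d).
\end{proof}

Finally, some condition such as \eqref{eq:reg} is needed when $q=2$. For fixed $k$, the law of the data depends continuously on $\mu$ in total variation, so $P_k$ is continuous on the complete space $(\M_1,\|\cdot\|_\infty)$. The means with $\lambda^\star<1$ are dense and have $P_k\to0$. The finite minima $\min_j(c_j+|x-y_j|)$ are also dense. They are differences of convex functions with $|\nabla\mu|=1$ almost everywhere, so their gradients have bounded variation and $P_k\to\alpha$. By Baire's theorem, a generic $\mu\in\M_1$ has $\liminf P_k=0$ and $\limsup P_k=\alpha$. By the first part of Theorem \ref{thm:main}(b), such a mean satisfies $|\nabla\mu|=1$ almost everywhere.

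\end{document}
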